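# Optimal-Value Estimation in Offline Reinforcement Learning under Growing Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

The best return available in a decision problem is a single number, and in one-stage problems it can be estimated before a good policy can be learned. We determine how long this advantage survives in Markov decision processes. We consider $S$ states, $A$ actions, horizon $H\le S$, all-policy concentrability $C$, and $n$ logged transitions per stage. Once $H\gtrsim\log\log S\cdot\log\log\log S$ and $C\gtrsim A(\log\log S)^2$, the minimax mean squared error for the optimal value is $\min\{H^2,H^3CS\log A/n\}$ up to absolute constants. The plug-in estimator attains this rate and returns an equally accurate policy, so estimating the value is no easier than learning the policy. The lower bound embeds recursive secret sharing in the dynamics. Below horizon $\log\log S$, with $A$ fixed, we show that the error has order $2^{\Theta(H)}CS/(n\log S)$ for large $n$ and a wide range of $C$. The advantage therefore ends at horizon $(\log\log S)^{1+o(1)}$.

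## 1 Introduction

Offline reinforcement learning (RL) draws conclusions about a sequential decision problem from logged data. Before optimizing a policy, one may want to know how much any policy could earn. Kong et al. (2020) and Lee et al. (2023) ask whether this optimal value can be estimated faster than an optimal policy can be learned, and show that it can in linear contextual bandits. A similar separation holds with $S$ unstructured contexts and two actions. There the optimal value is essentially an $L_1$ distance, which can be estimated from order $S/\log S$ observations (Valiant and Valiant, 2011; Jiao et al., 2018). Learning a good policy takes order $S$.

For Markov decision processes (MDPs), the cost of policy learning is known up to logarithmic factors (Li et al., 2024). Its lower bounds force the learner to identify many unknown coordinates, so they do not apply to a scalar. Lower bounds for scalar functionals instead compare two priors with matching moments. Hiding the difference across $S$ states requires about $\log S$ matched moments, and this costs a factor $\log S$ in squared error. In one stage the loss is real. With more stages one might hide the answer at the end of a rarely followed path, but this violates the coverage assumption of offline RL. These arguments leave open whether well-covered MDPs retain the advantage of value estimation.

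In this work, we show that they do not, even at very short horizons. We construct MDPs in which each decision round squares the probability that the data reveal the optimal value, while the separation in value and the coverage are nearly preserved. About $\log\log S$ rounds remove the logarithmic saving. We also show that this number of rounds is necessary.

### 1.1 Contributions

- We determine the minimax error of optimal-value estimation in all of $S,A,H,C,n$, without logarithmic slack, beyond a doubly logarithmic horizon and coverage level. To our knowledge, earlier lower bounds under bounded concentrability lose a factor $\log S$. Ours also holds for complete trajectories from a known logging policy.
- We characterize how the saving disappears. For fixed $A$, the coefficient of $CS/(n\log S)$ in the minimax error grows exponentially in $H$, even with two actions and constant concentrability. A signed multilevel estimator gives the corresponding upper bound and locates the critical horizon up to a factor $\log\log\log S$.

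### 1.2 Related work

**Offline learning.** All-policy concentrability is a standard coverage condition (Chen and Jiang, 2019). Rashidinejad et al. (2021) and Li et al. (2024) study tabular policy learning under its single-policy variant; Chen et al. (2026) survey the area. With a generative model, sharp bounds are available for estimating the whole function $Q^\star$ (Azar et al., 2013; Zurek and Chen, 2026), and sparse sampling estimates one value at a cost independent of $S$ (Kearns et al., 2002). Our plug-in analysis adapts the total-variance argument of Azar et al. (2013).

**Functional estimation.** Cai and Low (2011) and Jiao et al. (2018) obtain logarithmic savings for additive nonsmooth functionals. Zeng et al. (2024) use moment matching for treatment effects with discrete covariates. Our short-horizon estimator combines signed extrapolation (Good and Toulmin, 1956), multilevel differences (Giles, 2008), and the splitting of heavy symbols (Diakonikolas and Kane, 2016). Its local steps are classical polynomial versions, in the spirit of Beals et al. (2001), of quantum mean estimators (Brassard et al., 2002; Hamoudi, 2021). Sun et al. (2026) apply quantum multilevel methods to nested expectations.

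**Secret sharing.** The hard instances use polynomial secret sharing (Shamir, 1979; Franklin and Yung, 1992). The policy acts like the prover in the protocol of Lund et al. (1992). Bogdanov et al. (2016) connect secret sharing with polynomial approximation. Reducing noisy observations to erasures, and composing a sharing scheme with itself, are techniques from leakage-resilient cryptography (Duc et al., 2014; Ananth et al., 2018). Here the scheme must also fit in a well-covered MDP whose unknown parameters occupy a constant fraction of the states.

### 1.3 Paper organization

Section 2 defines the model. Section 3 describes the estimators and the hard instances. Section 4 states the guarantees, and Section 5 concludes. All proofs appear in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Write $[m]=\{1,\dots,m\}$, $Pf=\int f\,dP$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The field with $q$ elements is $\mathbb F_q$, and $\operatorname{TV}$ is total variation distance. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $c$ is a positive absolute constant that may change between occurrences. Throughout, $A\ge2$, $S$ exceeds a sufficiently large absolute constant, and
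$$\ell=\lceil\log_2\log S\rceil .$$

### 2.2 Finite-horizon MDP

The MDP has states $[S]$, actions $[A]$, and a known initial state $x_1$. At stage $h\in[H]$, the pair $z=(x,a)$ earns a known reward $r_h(z)\in[0,1]$, and the next state has an unknown law $P_h(\cdot\mid z)$.

**Observations.** For each stage $h$, we observe $n$ transitions $(Z,X')$ with $Z\sim\mu_h$ and $X'\sim P_h(\cdot\mid Z)$. All transitions are independent, and the designs $\mu_h$ are unknown. In the *trajectory model*, we instead observe $n$ independent episodes of a logging policy, and $\mu_h$ is its occupancy at stage $h$.

**Value functions.** Let $d_h^\pi$ be the law of the pair visited at stage $h$ by a policy $\pi$, and let $J(\pi)=\sum_h d_h^\pi r_h$. With $V^\star_{H+1}=0$,
$$Q_h^\star=r_h+P_hV_{h+1}^\star,\qquad V_h^\star(x)=\max_aQ_h^\star(x,a).$$
The target is $J^\star=V_1^\star(x_1)=\max_\pi J(\pi)$.

## 3 Methodology

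In this section, we define the plug-in estimator, construct instances on which it cannot be improved, and outline its correction at short horizons.

### 3.1 Plug-in estimation

Let $\widehat P_h(\cdot\mid z)$ be the empirical next-state law, or the zero measure if $z$ is unobserved at stage $h$. With $\widehat V_{H+1}=0$, set
$$\widehat Q_h=r_h+\widehat P_h\widehat V_{h+1},\qquad \widehat V_h(x)=\max_a\widehat Q_h(x,a).$$
The estimator is $\widehat J=\widehat V_1(x_1)$, and $\widehat\pi$ is a deterministic greedy policy for $\widehat Q$.

### 3.2 Recursive secret sharing

Fix $k\ge1$ and a power of two $q\ge16$, and put $q_j=\min\{2^{j+3},q\}$. Consider a tree of height $k$ in which a node of height $j\ge1$ has one child for each $e\in\mathbb F_{q_j}$. It has $B=q_1\cdots q_k$ leaves. A node of height $j$ carries labels in $\mathbb F_{q_{j+1}}$, so leaf labels lie in $\mathbb F_{16}$.

Fix an injection $u\mapsto(u',u'')$ from $\mathbb F_{q_{j+1}}$ to $\mathbb F_{q_j}^2$. For a label $u$ and a mask $w\in\mathbb F_{q_j}$, the share of child $e$ is
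$$\operatorname{sh}_j(u,w,e)=w+u'e+u''e^2 .$$
If $w$ is uniform, each single share is uniform whatever $u$ is. Distinct labels, with arbitrary masks, give equal shares to at most two children, because a nonzero quadratic has at most two roots.

**Hidden labels.** Give the root a label $\sigma\in\{0,1\}$. Each internal node draws an independent uniform mask and labels its children with their shares.

**Claims.** A player who knows all labels and masks starts at the root with the claim $u=1$. At height $j$, the player chooses any $w$, moves to a uniformly random child $e$, and replaces the claim by $\operatorname{sh}_j(u,w,e)$. If $\sigma=1$, choosing the hidden masks keeps the claim equal to the hidden label. If $\sigma=0$, every strategy ends with a false claim with probability at least
$$g:=\prod_{j=1}^k\Bigl(1-\frac2{q_j}\Bigr)\ge\max\Bigl\{\Bigl(\frac78\Bigr)^k,\ \frac34\Bigl(1-\frac2q\Bigr)^k\Bigr\}.\tag{1}$$

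### 3.3 Hard instances

Fix an integer $R\ge1$. Put $T=\lfloor H/4\rfloor$ and take $G=\lfloor(S-3)/(102RB)\rfloor$ copies of the tree. Let $s_j=\lceil\log_Aq_j\rceil$. Fix a map from $[A]^{s_j}$ onto $\mathbb F_{q_j}$ under which each element has at least $A^{s_j}/(2q_j)$ preimages. An episode has four phases.

1. **Waiting.** At stage $t\le T$, the state $x_1$ moves with probability $1/(T-t+1)$ to the root of a uniformly chosen tree, with claim $1$. Otherwise it stays. The departure time $t$ is thus uniform on $[T]$.
2. **Descent.** At height $j$, the next $s_j$ actions spell a mask. The state records the node, the claim, and the actions chosen so far at that node. The last of these actions triggers the move in Section 3.2. On reaching a leaf, the process enters a *test state* (leaf, claim, $i$), with $i$ uniform on $[R]$.
3. **Test.** Action $a<A$ leads to an absorbing state $\oplus$ with probability $\frac12+y_a$, and action $A$ does so with probability $\frac12$. Otherwise the process enters an absorbing state $\ominus$. The vector $y\in[-\frac14,\frac14]^{A-1}$ depends on the test state and on $t$, which the stage determines.
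4. **Payoff.** The state $\oplus$ earns reward one in each of the last $T$ stages. All other rewards are zero.

**Logging policy.** Actions are uniform except at test states. There each action $a<A$ has probability $32/C$, and action $A$ has the remaining probability.

**Priors.** Fix two laws $\Pi_0,\Pi_1$ for $y$. Given $\sigma$, draw independent hidden labels for every tree and departure time, all with root label $\sigma$. Then draw the vectors $y$ independently, from $\Pi_1$ when the claim equals the leaf's hidden label and from $\Pi_0$ otherwise. Only these vectors are unknown to the learner.

### 3.4 Bias correction

At short horizons, we correct the plug-in estimate using signed weights. The weights reproduce, in expectation, a randomized value iteration that is more accurate than the plug-in. Precise values are requested at few successors and coarse values at many, so the logarithm of the total weight grows by only a factor $cA$ per stage. Appendix D gives the full construction.

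## 4 Theoretical guarantees

In this section, we state the coverage condition, bound the plug-in error, and reduce the lower bounds to the choice of $\Pi_0$ and $\Pi_1$. We then give the rates for long and short horizons.

**Assumption 4.1 (Coverage).** For all $\pi,h,z$, we have $d_h^\pi(z)\le C\mu_h(z)$.

Let
$$\mathfrak R=\inf_{\widetilde J}\ \sup_{r,P,\mu}\ \mathbb E(\widetilde J-J^\star)^2,$$
where the supremum is over instances satisfying Assumption 4.1 and the estimator may use $r$.

**Lemma 4.2 (Plug-in error).** *Under Assumption 4.1,*
$$\|\widehat J-J^\star\|_4^2+\|J^\star-J(\widehat\pi)\|_4^2\lesssim\min\Bigl\{H^2,\frac{H^3CS\log A}{n}\Bigr\}.$$

For the lower bounds, put $\lambda=2^{17}n/(CHS)$ and $m(y)=\max\{0,y_1,\dots,y_{A-1}\}$. Draw $y\sim\Pi_b$ and then independent Poisson counts with means $\lambda(\frac12\pm y_a)$ for $a<A$. Let $M_b$ be the law of these counts. Define
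$$\Delta=\Pi_1m-\Pi_0m,\qquad \eta=\operatorname{TV}(M_0,M_1).$$

**Lemma 4.3 (Amplification).** *Suppose $\Delta>0$, $n\ge CHS$,*
$$4k\lceil\log_Aq\rceil\le H\le S,\qquad C\ge2Aq^2,\tag{2}$$
*and*
$$RB\le\sqrt S,\qquad \max_b\operatorname{Var}_{\Pi_b}(m)\le2^{-20}R(g\Delta)^2,\qquad (2^{14}R\eta)^{2^k}\le S^{-3}.\tag{3}$$
*Then $\mathfrak R\gtrsim(Hg\Delta)^2$. The same bound holds in the trajectory model with a known logging policy.*

**Remark 4.1.** A direct comparison of product priors needs $\eta$ to be polynomially small in $S$. With $k=\ell$, condition (3) only needs $R\eta$ to be below a constant.

**Theorem 4.4 (Long horizons).** *Suppose $4\ell\lceil\log_A(16\ell)\rceil\le H\le S$ and $C\ge512A\ell^2$. For every $n\ge1$,*
$$\mathfrak R\asymp\min\Bigl\{H^2,\frac{H^3CS\log A}{n}\Bigr\}.$$
*The lower bound also holds in the trajectory model with a known logging policy.*

**Theorem 4.5 (Short horizons).**

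*(i) Let $1\le k\le\ell$, and let $q\in[16,\log S]$ be a power of two. If (2) holds and $n\ge CHS\log S$, then*
$$\mathfrak R\gtrsim\frac{[2(1-2/q)^2]^k}{k}\cdot\frac{H^3CS}{n\log S}.$$

*(ii) If $C\le\sqrt S$, then for all $H$ and $n$,*
$$\mathfrak R\le A^{cH}\frac{CS}{n\log S}.$$

Taking $q=16$ and $k=\lfloor H/16\rfloor$ gives
$$\Bigl(\frac32\Bigr)^{H/16}\ \lesssim\ \mathfrak R\cdot\frac{n\log S}{CS}\ \le\ A^{cH}$$
whenever $16\le H\le16\ell$, $512A\le C\le\sqrt S$, and $n\ge CHS\log S$. The next corollary expresses the two regimes in terms of sample size.

**Corollary 4.6 (Critical horizon).** *Fix $A$ and a sufficiently small $\varepsilon>0$, and take $C=512A\ell^2$. Let $n^\star$ be the least $n$ with $\mathfrak R\le\varepsilon^2H^2$. For large $S$,*
$$n^\star\le\frac S{\sqrt{\log S}}\quad\text{if }H\le\frac{c\log\log S}{\log A},\qquad n^\star\asymp\frac{CHS\log A}{\varepsilon^2}\quad\text{if }4\ell\lceil\log_A(16\ell)\rceil\le H\le S.$$

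**Remark 4.2.** In the regime of Theorem 4.4, Lemma 4.2 shows that the policy $\widehat\pi$ is as accurate, up to a constant, as any estimator of $J^\star$ in the worst case. The upper bounds extend to trajectories by assigning a separate group of episodes to each stage. This replaces $n$ by $\lfloor n/H\rfloor$, which leaves the form of Theorem 4.5(ii) unchanged.

## 5 Conclusion

We determine the minimax error for estimating the optimal value of a well-covered tabular MDP beyond a doubly logarithmic horizon. The logarithmic advantage over policy learning decays exponentially with the horizon and then vanishes. Three questions remain: the factor $\log\log\log S$ in the critical horizon, the exact long-horizon rate when $C$ is constant, and an efficient implementation of the short-horizon estimator.

## Appendix

Appendix A proves the plug-in bound. Appendix B proves the amplification lemma, and Appendix C applies it. Appendix D constructs the short-horizon estimator and proves the corollary.

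## A Proof of Lemma 4.2

Put $\xi_h=(\widehat P_h-P_h)\widehat V_{h+1}$ and $\lambda_h=n\mu_h$. Let $v_h(z)$ be the variance of $\widehat V_{h+1}$ under $P_h(\cdot\mid z)$. Define $t_h(z)$ as the least $t\ge0$ with
$$|\xi_h(z)|\le\sqrt{v_h(z)t/\lambda_h(z)}+Ht/\lambda_h(z),$$
and set $t_h(z)=0$ if $\lambda_h(z)=0$. Since $|\xi_h|\le H$, we have $t_h\le\lambda_h$.

The function $\widehat V_{h+1}$ is independent of the stage-$h$ data. The count of $z$ is below $\lambda_h(z)/2$ with probability at most $e^{-\lambda_h(z)/8}$. Outside this event, Bernstein's inequality bounds the probability of $t_h(z)>t$ by $2e^{-t/4}$. Hence $\mathbb P(t_h(z)>t)\le3e^{-t/8}$ for all $t$. By a union bound over actions and Minkowski's inequality,
$$W:=\frac Cn\sum_{h,x}\max_at_h(x,a)\quad\text{satisfies}\quad\|W\|_2\lesssim\frac{CHS\log A}n .$$

Fix the data and a deterministic Markov policy $\pi$. Put $\Xi=\sum_hd_h^\pi|\xi_h|$ and $U=\sum_hd_h^\pi v_h$. Coverage and Cauchy–Schwarz give $\Xi\le\sqrt{UW}+HW$.

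Let $\gamma_h(x,a)=\widehat V_h(x)-\widehat Q_h(x,a)\ge0$. Then $\widehat V_h-P_h\widehat V_{h+1}=r_h+\gamma_h+\xi_h$, and telescoping gives
$$\widehat J=\sum_hd_h^\pi(r_h+\gamma_h+\xi_h).\tag{4}$$
In particular, $\sum_hd_h^\pi(r_h+\gamma_h)\le H+\Xi$. Telescoping the squares gives
$$U\le\sum_hd_h^\pi\bigl[\widehat V_h^2-(P_h\widehat V_{h+1})^2\bigr]\le2H\sum_hd_h^\pi(r_h+\gamma_h+|\xi_h|)\le2H(H+2\Xi).$$
It follows that $\Xi\le3H\sqrt W+6HW$, simultaneously for all such policies.

Apply (4) to an optimal policy, using $\gamma_h\ge0$, and to $\widehat\pi$, along which $\gamma_h=0$. Both $|\widehat J-J^\star|$ and $J^\star-J(\widehat\pi)$ are then at most
$$\min\{H,\ 6H\sqrt W+12HW\}\le\min\{H,\ 18H\sqrt W\}.$$
The bound on $\|W\|_2$ completes the proof. ∎

## B Proof of Lemma 4.3

We check that the instances are admissible, separate their values, and compare their data laws.

**Size and timing.** A tree has $B/(q_1\cdots q_j)$ nodes of height $j\ge1$. Each has at most $2q_j$ claims and fewer than $2q_j$ action prefixes. Since $16\le q_j\le2^{j+3}$, one tree uses at most
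$$16RB+B\sum_{j\ge1}\frac{4\cdot4^{j+3}}{16^j}\le102RB$$
states. Thus the construction fits in $[S]$, and (3) gives $GRB\ge S/200$. By (2), $\sum_js_j\le H/4$, so every episode is absorbed before the payoff begins. Also $T\ge H/8$.

**Coverage.** The departure time, the sequence of nodes, and the index $i$ have the same law under every policy. Condition on them.

At a nonroot node of height $j$, the logging policy produces each claim with probability at least $1/(2q_{j+1})$. At the root the claim is fixed. Each action prefix followed by one more action has probability at least $A^{-s_j}\ge1/(Aq_j)$. The occupancy ratio during the descent is therefore at most $2Aq^2\le C$.

At a test state, each claim has probability at least $1/32$ and each action at least $32/C$, so the ratio is at most $C$. It is at most $A$ at $x_1$ and at most $3A$ at the absorbing states.

This verifies Assumption 4.1 for trajectories. For independent transitions, take $\mu_h$ to be the logging occupancy in the instance $y\equiv0$. The same bounds hold, and this design does not depend on $y$.

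**Separation.** The best action at a test state reaches $\oplus$ with probability $\frac12+m(y)$. Hence $J^\star/T-\frac12$ is the maximum, over descent strategies, of the expected value of $m(y)$ at the test state reached.

Suppose first that each $m(y)$ is replaced by its mean given the hidden labels. By Section 3.2, the maximum equals $\Pi_1m$ when $\sigma=1$ and is at most $\Pi_1m-g\Delta$ when $\sigma=0$.

For each departure time, leaf, and claim, let $\zeta$ be the average over $i\in[R]$ of the centered values $m(y)$. Every strategy reaches a given leaf, with a given departure time, with probability $1/(TGB)$. The replacement therefore changes the maximum by at most
$$\bar\zeta=\frac1{TGB}\sum|\zeta|.$$
There are 16 claims per leaf, so (3) gives $\mathbb E\bar\zeta\le g\Delta/64$. By Markov's inequality, $\bar\zeta\le g\Delta/4$ with probability at least $15/16$. On this event, $J^\star$ is at least $Tg\Delta/4$ above
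$$J_0=T\bigl(\tfrac12+\Pi_1m-\tfrac12g\Delta\bigr)$$
if $\sigma=1$, and at least $Tg\Delta/4$ below $J_0$ if $\sigma=0$.

**Poisson reduction.** Replace the sample size at each stage, or the number of trajectories, by an independent $\operatorname{Poi}(2n)$ variable. The original sample can be extracted except with probability $He^{-n/4}\le1/S$.

In either model, the counts of transitions from test states under actions $a<A$ are sufficient for the vectors $y$. For trajectories, this holds because each episode visits exactly one test state. These counts are independent Poisson variables with means $\lambda'(\frac12\pm y_a)$, where $\lambda'$ is known and
$$\lambda'\le\frac{2n}{TGBR}\cdot\frac{32}C\le\lambda .$$
They can be obtained by thinning counts with $\lambda'=\lambda$, so we may assume equality. Given the hidden labels, each test state and departure time then supplies an independent observation from $M_0$ or $M_1$.

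**Indistinguishability.** Write $M_b=(1-\eta)\bar M+\eta M_b'$, where $\bar M$ does not depend on $b$. Choose the component of each observation by an independent coin, and condition on all coins. Fix a tree and a departure time. Call a leaf *exposed* if one of its $16R$ observations uses the second component. Call an internal node exposed if at least two of its children are exposed.

We claim that the law of the data below an unexposed node does not depend on its label. This is immediate at a leaf. At an internal node, the data below different children are independent given the children's labels. By induction, the unexposed children contribute laws that do not depend on their labels. At most one child remains, and its label is uniform whatever the parent's label is. This proves the claim.

Let $p_j$ be the probability that a node of height $j$ is exposed. Then $p_0\le16R\eta$ and $p_j\le q_j^2p_{j-1}^2$. Hence
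$$p_k^{2^{-k}}\le p_0\prod_{j\ge1}2^{(j+3)2^{1-j}}=2^{10}p_0,$$
and (3) gives $p_k\le S^{-3}$. If none of the $TG\le S^2$ roots is exposed, the data have the same conditional law for both values of $\sigma$. The two data laws are therefore within total variation $1/S$.

**Testing.** Given an estimator $\widetilde J$, guess $\sigma=1$ when $\widetilde J\ge J_0$. The two error probabilities sum to at least $1-1/S$. Subtracting the probabilities of the exceptional events above gives
$$\sum_{\sigma=0}^1\mathbb P_\sigma\bigl(|\widetilde J-J^\star|\ge Tg\Delta/4\bigr)\ge\frac78-\frac3S .$$
Thus some instance has mean squared error $\gtrsim(Hg\Delta)^2$. ∎

## C Proof of Theorems 4.4 and 4.5(i)

Let $\mathcal L_y$ be the likelihood ratio of the Poisson counts at $y$ against those at $0$. The Poisson generating function gives
$$\mathbb E_0[\mathcal L_y\mathcal L_{y'}]=\exp(4\lambda\langle y,y'\rangle).\tag{5}$$

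*Proof of Theorem 4.4.* Lemma 4.2 gives the upper bound. Since $\mathfrak R$ is nonincreasing in $n$, it suffices to prove the lower bound for $n\ge CHS\log A$.

Take $k=\ell$, $R=1$, and the power of two $q\in(8\ell,16\ell]$. Then (2) holds, $g\ge1/2$ by (1), and $B\le(16\ell)^\ell\le\sqrt S$.

Let $\Pi_0$ be the point mass at zero. Under $\Pi_1$, one uniformly chosen coordinate equals $\theta>0$ and the others vanish, where
$$4\lambda\theta^2=\kappa\log A,\qquad\kappa=2^{-38}.$$
Then $\theta\le1/4$, $\Delta=\theta$, and $m$ has zero variance under both priors. By (5) and Bernoulli's inequality,
$$\eta^2\le\chi^2(M_1\Vert M_0)=\frac{A^\kappa-1}{A-1}\le\kappa .$$
Thus $2^{14}\eta\le e^{-3}$, and (3) follows from $2^k\ge\log S$. Lemma 4.3 gives $\mathfrak R\gtrsim H^2\theta^2\asymp H^3CS\log A/n$. ∎

*Proof of Theorem 4.5(i).* We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound on polynomial approximation of $|y|$. For every even $D\ge2$, there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $D$ and
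$$\int|y|\,d\nu_1-\int|y|\,d\nu_0\ge2c_*/D,$$
where $c_*>0$ is absolute.

Let $D$ be the least even integer that is at least $\max\{k,2^{-k}\log S\}$. Put $\theta^2=\kappa D/\lambda$ for a small absolute constant $\kappa$. The condition on $n$ gives $\theta\le1/4$. Let $\Pi_b$ be the law of $(\theta Y,0,\dots,0)$ with $Y\sim\nu_b$. Then $\Delta\ge c_*\theta/D$ and $\operatorname{Var}_{\Pi_b}(m)\le\theta^2$.

Choose $R=\lceil(2^{10}D/(c_*g))^2\rceil$. This gives the variance condition in (3). Since $R$ is polylogarithmic in $S$ and $B\le(\log S)^\ell$, we also have $RB\le\sqrt S$.

Expanding (5) and cancelling the matched moments gives
$$(2\eta)^2\le4\sum_{j>D}\frac{(4\kappa D)^j}{j!}\le4\sum_{j>D}(4e\kappa)^j\le4(4e\kappa)^D .$$
By (1) and $D\ge k$, we have $R\le c^D$. A sufficiently small $\kappa$ therefore gives $2^{14}R\eta\le e^{-3D}$. Since $D2^k\ge\log S$, condition (3) holds.

Lemma 4.3 now yields $\mathfrak R\gtrsim H^2g^2/(D\lambda)$. The claim follows from (1) and $D\lesssim k2^{-k}\log S$. ∎

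## D Proof of Theorem 4.5(ii) and Corollary 4.6

Lemmas D.1–D.3 construct weighted estimators of a single mean. Lemma D.4 combines them into one Bellman step. We then compose these steps and bound the bias and variance.

A randomized procedure with output $Y$ and real weight $\omega$ *emulates* a random variable $\widetilde Y$ at *cost* $w$ if
$$|\omega|\le e^w,\qquad\mathbb E[\omega\phi(Y)]=\mathbb E\phi(\widetilde Y)\quad\text{for every bounded measurable }\phi .$$
It suffices to give a data-dependent signed measure whose total variation norm is at most $e^w$ and whose expectation is the law of $\widetilde Y$. One samples from its normalized absolute value and takes the norm, with the appropriate sign, as the weight. Procedures on independent data can be composed, even when a later one uses an earlier output. Weights multiply and costs add.

Let $\xi$ have density $\psi(y)\propto(\sin(y/6)/y)^6$. Then $\mathbb E\xi^4<\infty$, and the characteristic function of $\xi$ vanishes outside $(-1,1)$. Moreover, $\psi$ is entire and $\int|\psi(y+\mathrm is)|\,dy\le ce^{|s|}$.

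**Lemma D.1.** *Let $p(y;\zeta)$ be entire in $\zeta$ and a probability density in $y$ for $\zeta\ge0$, with respect to Lebesgue or counting measure. Suppose $t\ge1$ and*
$$\int|p(y;\zeta)|\,dy\le c\,e^{t|\operatorname{Im}\sqrt\zeta|}.$$
*From $N\sim\operatorname{Poi}(\lambda)$ with $\lambda$ unknown, one can emulate $p(\cdot;\lambda)$ at cost $ct^2$.*

*Proof.* Put $w(y,N)=\partial_\zeta^N[e^\zeta p(y;\zeta)]_{\zeta=0}$. Taylor's formula gives $\mathbb Ew(y,N)=p(y;\lambda)$. For $N=0$, the norm of this signed density is one. For $N\ge1$, Cauchy's formula on $|\zeta|=N$ and Stirling's bound give
$$\int|w(y,N)|\,dy\lesssim\sqrt N\int_{-\pi}^\pi e^{-2N\sin^2(\theta/2)+t\sqrt N|\sin(\theta/2)|}d\theta\le e^{t^2/4}\sqrt N\int_{-\pi}^\pi e^{-N\sin^2(\theta/2)}d\theta\lesssim e^{t^2/4}.\qquad∎$$

A *Poisson sample of intensity $\lambda P$* consists of the first $N\sim\operatorname{Poi}(\lambda)$ terms of an independent i.i.d. sequence from $P$. Both $\lambda$ and $P$ are unknown.

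**Lemma D.2.** *From such a sample, for $t\ge1$, one can emulate either of the following at cost $ct^2$.*

*(a) For a known $f:[S]\to[0,1]$, a variable with $\|\widetilde Y-Pf\|_2\lesssim1/(t\sqrt\lambda)$.*

*(b) An integer $K\ge0$ with $\mathbb E(K+1)^{-2}\le2/(t^2\lambda)$, followed by $K$ independent points from $P$. The procedure returns an initial segment of the sample.*

*Proof.* (a) Thinning with probabilities $f$ and $1-f$ gives independent Poisson counts with means $a_1^2=\lambda Pf$ and $a_0^2=\lambda(1-Pf)$, where $a_0,a_1\ge0$. With a fair random sign, $\pm a_b+\xi_b/t$ has density
$$\tfrac t2\bigl[\psi(t(y-a_b))+\psi(t(y+a_b))\bigr].$$
This is even and entire in $a_b$, hence entire in $a_b^2$, so Lemma D.1 applies.

The absolute values $\tilde a_b$ of these two variables satisfy $|\tilde a_b-a_b|\le|\xi_b|/t$. Output $\tilde a_1^2/|\tilde a|^2$. Since $|a|=\sqrt\lambda$ and $\bigl|\tilde a/|\tilde a|-a/|a|\bigr|\le2|\tilde a-a|/|a|$, the error is at most $4|\tilde a-a|/\sqrt\lambda$.

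(b) Let $\mathsf J_k$ be the Bessel functions, so that $e^{\mathrm ix\sin\theta}=\sum_{k\in\mathbb Z}\mathsf J_k(x)e^{\mathrm ik\theta}$. With $x=t\sqrt\zeta$, put
$$p(k;\zeta)=4(k+1)^2\mathsf J_{k+1}(x)^2/x^2,\qquad k\ge0 .$$
Parseval's identity for the derivative in $\theta$ gives
$$\sum_{k\ge0}|p(k;\zeta)|=\frac1\pi\int_{-\pi}^\pi\cos^2\theta\,|e^{\mathrm ix\sin\theta}|^2d\theta\le e^{2|\operatorname{Im}x|},$$
with value one for real $x$. Thus Lemma D.1 applies with $2t$ in place of $t$.

The entire function $p(k;\cdot)$ vanishes to order $k$ at zero. Hence $w(k,N)=0$ for $k>N$, and the first $k$ points are available whenever $k$ is drawn. Finally, for $x=t\sqrt\lambda$, we have $\mathbb E(K+1)^{-2}=4x^{-2}\sum_{k\ge1}\mathsf J_k(x)^2\le2/x^2$. ∎

**Lemma D.3.** *Given i.i.d. points from $P$, the following procedures evaluate $f$ only at those points.*

*(a) For $0\le f\le1$, using $k$ points, one can emulate at cost $ck$ a variable with $\|\widetilde Y-Pf\|_2\lesssim\sqrt{Pf}/k+1/k^2$.*

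*(b) For $|f|\le1$ and a perfect square $u\ge1$, using $8u^{3/2}$ points, one can emulate at cost $cu^{3/2}$ a variable with $\|\widetilde Y-Pf\|_2\lesssim\|f\|_{L^2(P)}/u$.*

*Proof.* (a) Write $Pf=\sin^2(\theta/2)$. Modulo $2\pi$, the angle $\Theta=\pm\theta+\xi/k$ has density
$$\frac1{2\pi}\Bigl[1+2\sum_{i=1}^{k-1}\mathbb E\cos(i\xi/k)\,\mathsf T_i(1-2Pf)\cos(iy)\Bigr],$$
where $\mathsf T_i$ is the Chebyshev polynomial. Its coefficients have absolute sum at most $3^i$. Replace each power $(1-2Pf)^s$ by the unbiased estimate $\prod_{j\le s}(1-2f(X_j))\in[-1,1]$. The resulting signed density has norm at most $3^k$.

Output $\sin^2(\Theta/2)$. Its square root is within $|\xi|/(2k)$ of $\sqrt{Pf}$, which gives the error bound.

(b) Treat the positive and negative parts of $f$ on separate points, and so assume $f\ge0$. Put
$$F(y)=\frac{1-\mathsf T_u(1-2y)}{2y}.$$
At $y=\sin^2(\theta/2)$, this polynomial equals $\sin^2(u\theta/2)/\sin^2(\theta/2)$. Thus $0\le F\le\min\{u^2,1/y\}$, and $F\gtrsim u^2$ on $[0,u^{-2}]$.

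Let $U$ have density proportional to $F^3$ on $[0,1]$. This density is at most $cu^2$, and $\mathbb EU\lesssim u^{-2}$. It has the form $\sum_{i<3u}\alpha_iy^i$ with $\sum_i|\alpha_i|\le e^{cu}$.

Let $f^\downarrow$ be the nonincreasing rearrangement of $f$ under $P$, and put $M=f^\downarrow(U)$. The maximum of $i+1$ uniform variables has density $(i+1)y^i$. Hence the signed measure
$$\sum_{i<3u}\frac{\alpha_i}{i+1}\,\delta_{\min_{j\le i+1}f(X_j)}$$
emulates $M$ at cost $cu$. Moreover,
$$\mathbb EM^2\lesssim u^2Pf^2,\qquad P(f-M)_+\le\sqrt{U\,Pf^2}.$$

On $u^{3/2}$ fresh points, apply (a) to $\min(f,M)/M$ and multiply the result by $M$. Output zero if $M=0$. Up to a constant, the mean squared error is at most
$$u^{-3}\,\mathbb EM\cdot Pf+u^{-6}\,\mathbb EM^2+\mathbb EU\cdot Pf^2\lesssim u^{-2}Pf^2.\qquad∎$$

**Lemma D.4.** *Let $j\ge1$ and $f_0,\dots,f_j:[S]\to[0,1]$, with $f_0$ known. From a Poisson sample of intensity $\lambda P$, one can emulate at cost $c\,1024^j$ a variable with*
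$$\|\widetilde Y-Pf_j\|_2\lesssim\frac{32^{-j}}{\sqrt\lambda}+\sum_{i=0}^{j-1}64^{-i}\|f_{j-i}-f_{j-i-1}\|_{L^2(P)} .$$
*Before consulting $f_1,\dots,f_j$, the procedure selects for each $i<j$ a batch of at most $8\cdot512^i$ sample points. It consults these functions only through the values of $f_{j-i}$ and $f_{j-i-1}$ on batch $i$.*

*Proof.* Split the sample randomly into two Poisson halves. Apply Lemma D.2(b) to the first half with $t=32^j$. Cut the $K$ points into consecutive batches of sizes $8\cdot512^i$ for $0\le i<j$. Let $m$ be the number of complete batches.

- If $m=0$, output zero.
- If $0<m<j$, estimate $Pf_{j-m+1}$ on batch $m-1$ by Lemma D.3(a). Add estimates of $P(f_{j-i}-f_{j-i-1})$ for $i<m-1$.
- If $m=j$, estimate $Pf_0$ on the second half by Lemma D.2(a), with the same $t$. Add estimates of $P(f_{j-i}-f_{j-i-1})$ for all $i<j$.

Increment $i$ is estimated on batch $i$ by Lemma D.3(b) with $u=64^i$. In the last two cases, the targets telescope to $Pf_j$.

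When $m<j$, we have $K+1\lesssim512^m$. The first estimate, or the output zero, then has conditional root mean squared error at most $c/(K+1)$. Lemma D.2 and Minkowski's inequality give the stated error. The costs sum to at most $c\,1024^j$. ∎

*Proof of Theorem 4.5(ii).* Divide the rewards by $H$, so that all values lie in $[0,1]$. Undoing this costs a factor $H^2$. We may assume $n\ge S/\log S$, since the bound is otherwise trivial. Put
$$\varrho^2=CSA/n,\qquad n'=\lfloor n/4\rfloor,\qquad n_0=\min\{n',S\}.$$
For a sufficiently large absolute constant $c_1$, let $L$ be the largest integer with
$$(c_1A)^H1024^L\le\tfrac18\log S.\tag{6}$$
If $L<1$, then $\log S\le A^{cH}$ and Lemma 4.2 suffices. Assume $L\ge1$.

**Sample allocation.** At each stage, use $n'$ transitions to compute pilot plug-in values $Q_h^{(0)},V_h^{(0)}$. Use another $n_0$ transitions to define $b_h(z)$ as one plus the count of $z$. Let $\mathcal F$ denote these two samples. Then
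$$\mathbb E\sum_zb_h(z)\le2SA,\qquad\mathbb E\frac1{b_h(z)}\le\frac1{n_0\mu_h(z)}.\tag{7}$$

Take $\operatorname{Poi}(n')$ further transitions at each stage. If too few remain at some stage, output zero. This adds at most $He^{-n'/3}\lesssim H/n$ to the risk, so we analyze the untruncated Poisson samples.

Distribute the transitions from $(h,z)$ uniformly among $b_h(z)$ *blocks*. Within a block, assign each transition to level $j\in[L]$ with probability $2^{j-L-1}$, and discard the rest. Given $\mathcal F$, the resulting *cells* are independent Poisson samples with intensities
$$\frac{n'\mu_h(z)2^{j-L-1}}{b_h(z)}\,P_h(\cdot\mid z).$$

**The estimator.** A *run* chooses one uniformly random block for each $(h,z)$. To evaluate a triple $(h,z,j)$, it applies Lemma D.4 to the level-$j$ cell of that block, with $f_i=V_{h+1}^{(i)}$. It adds $r_h(z)$ and clips to $[0,1]$, obtaining $Q_h^{(j)}(z)$. Here $V_h^{(j)}=\max_aQ_h^{(j)}$ and $V_{H+1}^{(j)}=0$.

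The run computes $V_1^{(L)}(x_1)$ recursively, evaluating a triple only when it is requested and at most once. Its weight $\Omega$ is the product of the weights of the evaluated triples.

Suppose a level-$j$ triple at stage $h$, together with its descendants, costs at most $w_h1024^j$. By Lemma D.4, we may take
$$w_h\le c+16A\,w_{h+1}\sum_{i\ge0}(512/1024)^i=c+32A\,w_{h+1}.$$
By (6), it follows that $|\Omega|\le S^{1/8}$.

Let $v_0=V_1^{(0)}(x_1)$ and $\tau=\varrho\log S$. Let $\operatorname{cl}$ denote clipping to $[-\tau,\tau]$. The estimator averages over the run's private randomness:
$$\widehat J_{\rm s}=v_0+\mathbb E\bigl[\Omega\operatorname{cl}(V_1^{(L)}(x_1)-v_0)\,\big|\,\text{data}\bigr].$$

**The emulated recursion.** Define $\widetilde Q,\widetilde V$ by the same recursion, replacing each procedure by the variable that it emulates. These variables are drawn independently given $\mathcal F$ and the later stages. Level zero remains the pilot.

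Condition on $\mathcal F$. We claim that the weighted computation of any fixed set $I$ of stage-$h$ triples jointly emulates their values $\widetilde Q$. We use backward induction on $h$.

Condition on the stage-$h$ cells and private randomness. By Lemma D.4, the set of triples requested at stage $h+1$ is now fixed. The stage-$h$ weights, multiplied by a bounded function of the outputs on $I$, form a bounded function of the requested values. By induction, we may replace those values by $\widetilde Q_{h+1}$ and drop all later weights. Now condition on $\widetilde Q_{h+1}$ and average over the stage-$h$ cells and randomness. Distinct triples use independent cells, so Lemma D.4 proves the claim.

Consequently,
$$\mathbb E[\widehat J_{\rm s}\mid\mathcal F]=v_0+\mathbb E\bigl[\operatorname{cl}(\widetilde V_1^{(L)}(x_1)-v_0)\,\big|\,\mathcal F\bigr].\tag{8}$$

**Bias.** Let $\bar d_h$ be the occupancy of the uniformly random policy. Put
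$$e_{h,j}^2=\sum_z\bar d_h(z)\,\mathbb E\bigl(\widetilde Q_h^{(j)}(z)-Q_h^\star(z)\bigr)^2,\qquad\epsilon_j=\varrho\,32^{-j}2^{(L-j)/2}.$$
The squared error of a maximum is at most the sum of the squared errors of its arguments. Lemma D.4, coverage, (7), and Minkowski's inequality therefore give
$$e_{h,j}\le c\,\epsilon_j+c\sqrt A\sum_{i=0}^j64^{-i}e_{h+1,j-i}.$$
This also holds for $j=0$, because a pilot backup of a fixed $[0,1]$-valued function has mean squared error at most $1/(n'\mu_h(z))$.

Since $64^{-i}\epsilon_{j-i}=2^{-i/2}\epsilon_j$, induction yields $e_{h,j}\le(c\sqrt A)^{H-h+1}\epsilon_j$. The maximality of $L$ in (6) now gives
$$\|\widetilde V_1^{(L)}(x_1)-J^\star\|_2\le A^{cH}\varrho/\sqrt{\log S}.$$

Clipping increases the absolute error by at most $(|v_0-J^\star|-\tau)_+\le(v_0-J^\star)^2/\tau$. By Lemma 4.2, this has $L^2$ norm at most $cH\varrho/\log S$. Thus (8) and Jensen's inequality give
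$$\bigl\|\mathbb E[\widehat J_{\rm s}\mid\mathcal F]-J^\star\bigr\|_2^2\le A^{cH}\varrho^2/\log S.\tag{9}$$

**Variance.** Let $\delta_h(z)$ be the probability, given $\mathcal F$, that a run requests $(h,z)$ at some level. This event depends only on earlier stages. Over all levels, the successors requested from that pair lie among $c\,512^L$ predetermined draws from $P_h(\cdot\mid z)$. Hence
$$\delta_{h+1}(x',a)\le c\,512^L\sum_z\delta_h(z)P_h(x'\mid z).$$
It follows that $\delta_h\le\Lambda\bar d_h$, where $\Lambda=(cA\,512^L)^H$. By (6), $H\le\log\log S$ and $H\Lambda^2\lesssim S^{1/8}$. A particular block of $(h,z)$ is read with probability $\delta_h(z)/b_h(z)$.

The conditional variance of $\widehat J_{\rm s}$ is the covariance of the weighted, clipped outputs of two runs that share their cells and have independent private randomness. Compare these with two runs on independent copies of the cells. In the second copy, replace the blocks read by the first run with the first run's blocks. This produces the joint law of two runs on shared cells. It changes the second output only if the two independent runs read a common block.

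Each output is at most $S^{1/8}\tau$ in absolute value. By (7) and coverage,
$$\mathbb E\operatorname{Var}(\widehat J_{\rm s}\mid\mathcal F)\le2S^{1/4}\tau^2\,\mathbb E\sum_{h,z}\frac{\delta_h(z)^2}{b_h(z)}\le2S^{1/4}\tau^2\,\frac{H\Lambda^2C}{n_0}\lesssim\frac{\varrho^2\log^3S}{S^{1/8}}\lesssim\frac{\varrho^2}{\log S}.$$
Here we used $C\le\sqrt S$ and $n_0\gtrsim S/\log S$. Adding (9) proves the theorem. ∎

*Proof of Corollary 4.6.* If the constant in the first horizon condition is small enough, Theorem 4.5(ii) gives $\mathfrak R\le CS/(n(\log S)^{2/3})$. Since $C=512A\ell^2$, this tends to zero at $n=\lfloor S/\sqrt{\log S}\rfloor$. The second statement follows by inverting Theorem 4.4. ∎
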